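# A FINER RESOLUTION CAN DESTROY THE ACCURACY OF PURSUIT LEARNING AUTOMATA WITH MANY ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a learning automaton that must find the best of $r$ actions in a stationary random environment. The Discretized Pursuit Linear Reward-Inaction automaton (DPL$_{RI}$) is ε-optimal, and its accuracy is usually taken to rise with its resolution $n$. We prove that ε-optimality cannot be strengthened in this way. Our results are limits as $r\to\infty$, and they assume that ties between estimates are broken by a random priority order fixed in advance.

We construct environments, depending on $r$, in which an arbitrarily small percentage increase in $n$ takes the accuracy **from $1-o(1)$ to $o(1)$**. The continuous Pursuit Algorithm, stopped at probability 0.99, can suffer the same reversal when its step is reduced by less than six percent. We also determine the limiting accuracy of both schemes when $n$ and the reciprocal step grow linearly in $r$, one action has a fixed reward probability $a$, and the others share a fixed irrational probability $b<a$. For suitable $a$ and $b$ this limit falls from nearly 1 to nearly $1/e$. It can also cross any given level in $(1/2,1)$ arbitrarily often.

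## I. INTRODUCTION

A learning automaton repeatedly selects an action, receives a reward or a penalty, and revises its action probabilities. Estimator automata also record how often each action has been rewarded. The Pursuit Algorithm of Thathachar and Sastry [8] moves the probability vector by a step $\lambda$ towards the action with the highest estimate. Oommen and Lanctôt [6] restricted the probabilities to multiples of $1/(rn)$ and obtained the DPL$_{RI}$ automaton.

Both schemes must be tuned. Section III of [6] asserts that accuracy improves as $n$ grows or $\lambda$ shrinks. The experiments there accordingly report the smallest $n$ and the largest $\lambda$ that produce no errors. On this view, a resolution that has proved adequate can always be raised safely.

Later theory supports this only beyond a threshold that depends on the environment. Rajaraman and Sastry [7] gave sufficient parameter values for a prescribed accuracy. Martin and Tilak [5] identified a gap in the earlier convergence proofs. Zhang et al. [10, 11] supplied a corrected proof of ε-optimality and a finite-time analysis for the discretized scheme. These guarantees do not compare the actual accuracies at two parameter values, and we know of no earlier proof or disproof of monotonicity.

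Large action sets have motivated hierarchical pursuit schemes [9]. The work closest to ours in method is that of Li, Fan and Hong [4] on the greedy rule, which always samples the action with the highest estimate. From it we take the idea that many inferior actions act as a barrier for the running mean of the best one. We also use a standard continuous-time embedding (compare [1]) and the familiar oscillation of discrete tail probabilities (compare [2]).

In this paper we show that monotonicity fails as badly as it can. Theorem 1 gives the limiting accuracy in environments with two reward probabilities. Theorems 2 and 3 give complete reversals for the discretized and continuous schemes.

### I.1 Fundamentals

Action $\alpha_i$, $1\le i\le r$, is rewarded with probability $d_i$, independently at each trial. The unique best action is $\alpha_*$. The automaton keeps a probability vector $\mathbf P$, initially uniform, and estimates $d'_i$, each the proportion of trials of $\alpha_i$ that were rewarded. To initialize the estimates, every action is tried $m\ge1$ times. Here $m$ is fixed; in [6] it is 10.

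The **leader** is the action with the largest estimate. The treatment of ties is left open in [6]. We draw a uniformly random order of the actions at the outset, and the earliest tied action leads. Equivalently, the lowest index wins and the actions are numbered at random. A **reign** is a maximal period with the same leader.

### I.2 Learning Criteria

We use the criterion of the experiments in [6]. The **verdict** of the DPL$_{RI}$ is the first action whose probability equals 1. The verdict of the continuous scheme is the first action whose probability exceeds 0.99. The **accuracy**, Acc, is the probability that the verdict is $\alpha_*$.

In these terms, ε-optimality says that $\mathrm{Acc}\to1$ in a fixed environment as $n\to\infty$ or $\lambda\to0$. Monotonicity would say that Acc never decreases along the way.

## II. THE PURSUIT ALGORITHMS

**ALGORITHM Continuous Pursuit**

**Step 1:** Let $\alpha_j$ be the leader. Select an action according to $\mathbf P$.

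**Step 2:** On a reward, replace $\mathbf P$ by $(1-\lambda)\mathbf P+\lambda\mathbf e_j$. On a penalty, leave it unchanged.

**Step 3:** Update the estimate of the selected action.

**END ALGORITHM**

For the discretized scheme put $N=rn$. We say that $\alpha_i$ holds a **pile** of $Np_i$ tokens.

**ALGORITHM DPL$_{RI}$**

**Steps 1 and 3:** As above.

**Step 2:** On a reward, move one token from every other nonempty pile to the leader's pile. On a penalty, move nothing.

**END ALGORITHM**

In the proofs we let the updates continue after the verdict. This does not affect the accuracy.

## III. THE AUTOMATA IN CONTINUOUS TIME

Write $\nu=n$ or $\nu=1/\lambda$, as appropriate. A reward raises the leader's probability by at most $1/\nu$ and leaves it at least $1/(r\nu)$. Throughout, $\nu=r^{1+o(1)}$ and every $d_i$ is at least a constant $\rho>0$.

"W.h.p." means with probability tending to 1 as $r\to\infty$. We write $x\lesssim y$ for $x\le r^{o(1)}y$, uniformly over the actions and times concerned. Put $g=\lceil\ln^2r\rceil$. We use Chernoff bounds freely, including those for sampling without replacement [3].

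Give each action an independent unit-rate Poisson process, with points marked independently as rewards with probability $d_i$. Define the **exposure**
$$E_i(t)=\int_0^t p_i(s)\,ds .$$
Whenever $E_i$ reaches a point of its process, select $\alpha_i$ and use the mark as the response. By lack of memory, the successive selections are those of the algorithm. Moreover $d'_i(t)=f_i(E_i(t))$, where $f_i(x)$ is the proportion of rewards among the initial trials and the points in $[0,x]$. The functions $f_i$ are independent.

The vector $\mathbf P$ is constant during the **gap** between the $u$th and $(u+1)$th rewards, $u\ge0$. This gap has length $\zeta_u/\rho_u$, where $\rho_u=\sum_ip_id_i\in[\rho,1]$ and $\zeta_u$ is a unit exponential variable independent of the past. A union bound shows that, w.h.p.,

$$\text{any }k\ge g\text{ consecutive gaps among the first }r^{10}\text{ have total length in }[k/2,\;2k/\rho].\tag{1}$$

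We use (1) to convert between times and numbers of rewards.

After $u$ rewards, an action that has never led has probability
$$q_u=\frac{(n-u)^+}{rn}\qquad\text{or}\qquad q_u=\frac{(1-\lambda)^u}{r}.$$
Its exposure at the $U$th reward is $B(U)=\sum_{u<U}q_u\zeta_u/\rho_u$. Since $\sum q_u^2\to0$, for any deterministic $U=U(r)\le\infty$,
$$\sum_{u<U}q_u\zeta_u-\sum_{u<U}q_u\to0\quad\text{in probability.}\tag{2}$$

The first two lemmas express the inertia of pursuit.

**Lemma 1**

Let $L=L(r)\ge1$. W.h.p., for all $i$ and $t$, if $E_i(t)\le L$ then $p_i(t)\le7\sqrt{L/\nu}$.

**Proof :**

Put $k=\lceil2\sqrt{L\nu}\rceil$. Initially $p_i=1/r\le k/\nu$. Before $p_i$ can exceed $(2k+1)/\nu\le7\sqrt{L/\nu}$, there must be $k$ complete gaps in which $p_i\ge k/\nu$.

Whether a gap has this property is known when it begins. The first $k$ such gaps therefore have total length above $k/2$, except with probability $e^{-\Omega(k)}$. They then contribute exposure above $k^2/(2\nu)>L$. Take a union bound over $i$. ●●●

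**Lemma 2**

On (1), an action that first leads before time $r^8$ needs a further time $\gtrsim r^{1/2}$ to add 1 to its exposure.

**Proof :**

It starts with probability at most $1/r$. A period of length $y\ge g$ contains at most $3y$ rewards, and so adds exposure at most $y(1/r+3y/\nu)$. ●●●

An action that leads with estimate 1 continues to lead until its first penalty. Indeed, all earlier actions in the order have been penalized and cannot regain estimate 1.

In particular, if $d_*=1$, the leader is always the first unpenalized action in the order. Each action then has at most one reign, and the reign of $\alpha_*$ never ends. For an inferior action let $\ell_i=1/(1-d_i)$, and let $Y_i$ be the exposure added during its reign. Call the reign **full** if $Y_i\ge\ell_i/2$.

**Lemma 3**

Suppose $d_*=1$, all inferior actions have $\ell_i\le r^2$, and these actions are divided into at most three classes. Along any sequence of their reigns chosen from information available when each begins, the ratios $Y_i/\ell_i$ are independent unit exponentials. W.h.p.:

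(a) $Y_i\le g\ell_i$ for all these reigns;

(b) at least half of any $k\ge g$ consecutive reigns of one class are full;

(c) $\alpha_*$ leads before time $r^6$.

**Proof :**

The first assertion is lack of memory for the penalty points. Parts (a) and (b) follow by union bounds, since $e^{-1/2}>1/2$. After its first reward, a reign lasts at most $r\nu Y_i\lesssim r^4$. There are fewer than $r$ inferior reigns, so (1) gives (c). ●●●

## IV. THE LIMITING ACCURACY

Fix $0<b<a<1$ and $\mu>0$. In this section $d_*=a$, every other action has reward probability $b$, and
$$\frac{n}{2br}\to\mu\qquad\text{or}\qquad\frac1{\lambda br}\to\mu.\tag{3}$$
Thus $\sum q_u\to b\mu$. Put $V=f_*(\mu)$. This is the proportion of successes in $m+K$ Bernoulli($a$) trials, where $K$ is an independent Poisson variable of mean $\mu$.

We shall show that the estimate of $\alpha_*$ freezes at $V$, and that one turn as leader is then enough for it to win. Lemmas 4–6 also allow $a=b$, with $\alpha_*$ merely a marked action. Put $t_0=r^{6/5}$.

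**Lemma 4**

W.h.p.:

(a) as long as an action has not led, its exposure is at most $\mu+1$ and it is not selected after $t_0$;

(b) up to time $t_0$, the leader has estimate 1 and is not $\alpha_*$;

(c) $d'_*(t_0)=V$.

**Proof :**

The exposure bound follows from (2) and $\rho_u\ge b$. By (1), more than $r^{1.1}$ rewards precede $t_0$. After that many rewards, the expected number of selections of actions that have never led is at most $\sum_{u\ge r^{1.1}}rq_u/b\to0$. This proves (a).

W.h.p. at least $r^{0.9}$ actions precede $\alpha_*$ in the order, and at least $r^{0.8}$ of them have $f_i(\mu+2)=1$. By (a) and Lemma 2, each of these needs a reign of length $\gtrsim r^{1/2}$ before it can be penalized. So one of them is still unpenalized at $t_0$, which proves (b).

Hence $\rho_u\le b+1/r$ up to $t_0$, and (2) gives $E_*(t_0)\to\mu$ in probability. Almost surely $f_*$ is constant near $\mu$, and (c) follows. ●●●

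Fix $v\in(b,1)$. W.h.p. every action has between $g/2$ and $2g$ points in $[0,g]$, and
$$f_i(x)<v\quad\text{for all }x\ge g\text{ and all }i\text{ with }d_i=b.\tag{4}$$

**Lemma 5**

Let $\sigma$ be the first time at which the leader has estimate at most $v$ or reward probability different from $b$. W.h.p. $\sigma\lesssim r^{7/4}$.

**Proof :**

Consider times before $\min(\sigma,r^2)$. By (4), the leader has exposure below $g$. Only leaders gain probability, so Lemma 1 bounds all probabilities by $\pi=7\sqrt{g/\nu}$.

In the DPL$_{RI}$ at least $1/\pi$ piles are therefore nonempty, and each reward raises the leader's probability by at least $(1/\pi-1)/N\gtrsim r^{-3/2}$. In the continuous scheme the increase is at least $\lambda(1-\pi)$, which is larger still.

A reign containing $2k$ rewards, $k\ge g$, thus adds exposure $\gtrsim k^2r^{-3/2}$. This is at most $g$, so every reign lasts $\lesssim r^{3/4}$.

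The leader can change only on the selection of an action whose estimate exceeds $v$ just before or just after that selection. By (4) and Lemma 4(a), such a selection occurs at exposure at most $g$. There are consequently at most $2gr+1$ reigns. ●●●

Let $t_i$ be the time at which $\alpha_i$ first leads, and $s_i$ the time of its next selection. Other actions may interrupt its lead between these times. We control the interruptions by symmetry.

**Lemma 6**

Let $\mathcal B$ be the event that $t_0\le t_*<\infty$, the largest estimate exceeds $v$ throughout $[0,t_*]$, $E_*(t_*)\le\mu+1$, and $s_*-t_*>r^{4/5}$. Then $\Pr(\mathcal B)\to0$.

**Proof :**

First let $a=b$, and consider the intervals $[t_i,s_i)$ with $t_0\le t_i<\sigma$. On such an interval $d'_i$ is constant and exceeds $v$, so the interval lies in $[0,\sigma]$.

An action that has not led by time $t_i$ ranks below $\alpha_i$ at that time. By Lemma 4(a) its estimate cannot change before it leads, so it cannot lead before $s_i$. The intervals are therefore disjoint. By Lemma 5, w.h.p. only $o(r)$ of them are longer than $r^{4/5}$. The actions are exchangeable, so $\Pr(\mathcal B)\to0$.

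Now let $a>b$. The event $\mathcal B$ does not depend on the marks of $\alpha_*$ beyond exposure $\mu+1$. Changing its initial trials and its marks up to that exposure from parameter $b$ to parameter $a$ introduces a likelihood ratio. This ratio is integrable and its law does not depend on $r$. Hence the probability still tends to zero. ●●●

**Theorem 1**

For either algorithm, in the environment above and under (3),
$$\Pr(V>b)\le\liminf_{r\to\infty}\mathrm{Acc}\le\limsup_{r\to\infty}\mathrm{Acc}\le\Pr(V\ge b).$$
In particular, $\mathrm{Acc}\to\Pr(V>b)$ if $b$ is irrational.

**Proof :**

*Upper bound.* Fix $v'<b$. A random walk with positive drift stays positive with positive probability. So w.h.p. some inferior action has $f_i(x)>v'$ for all $x$. If $V\le v'$, Lemma 4 then shows that $\alpha_*$ never leads, and it cannot be the verdict. Let $v'\uparrow b$.

*Lower bound.* Fix $v\in(b,a)$ and work on $\{V>v\}$, discarding events of vanishing probability. By Lemma 4 the largest estimate exceeds $v$ before $s_*$, or for ever if $t_*=\infty$. Hence $t_*=\sigma\lesssim r^{7/4}$, and Lemma 6 gives $s_*\le t_*+r^{4/5}$.

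The expected number of selections of $\alpha_*$ in $(t_*,t_*+r^{4/5}]$ made while $p_*<r^{-9/10}$ is at most $r^{-1/10}$. We may therefore assume that $p_*\ge r^{-9/10}$ just before $s_*$.

The interval $J=[s_*,s_*+2gr^{9/10}]$ contains $O(gr^{9/10})$ rewards. Each lowers $p_*$ by at most $1/N$ in the DPL$_{RI}$, and by at most $\lambda p_*$ in the continuous scheme. Thus $p_*\ge r^{-9/10}/2$ throughout $J$, and $E_*\ge g$ at its end. W.h.p. $f_*(x)>v$ for all $x\ge g$.

It follows that the largest estimate exceeds $v$ at all times outside $J$. By (4) and Lemma 1, a gain outside $J$ leaves an inferior action with probability at most $7\sqrt{g/\nu}$. Its total gain inside $J$ is $O(gr^{9/10}/\nu)=o(1)$. No inferior action can therefore be the verdict.

An action that leads at infinitely many rewards has probability at least $1/(r\nu)$ in infinitely many gaps. Almost surely its exposure is then unbounded. After $J$ this is impossible for an inferior action, by (4). So $\alpha_*$ leads at all sufficiently late rewards and is the verdict. Let $v\downarrow b$. ●●●

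**Corollary 1**

For either algorithm, each of the following holds for suitable fixed $a,b$ and all large $r$.

(a) Given $\delta>0$, there are $\nu_1<\nu_2$ with $\mathrm{Acc}(\nu_1)>1-\delta$ and $\mathrm{Acc}(\nu_2)<1/e+\delta$.

(b) Given $\gamma\in(1/2,1)$ and $k\ge1$, there are $\nu_1<\dots<\nu_{2k}$ at which the accuracy is alternately above and below $\gamma$.

**Proof :**

Take $a=1-\theta\varepsilon$, $b=1-\varepsilon$ and $\mu=z/\varepsilon$, where $0<\theta<1$ and $z>0$ is not an integer. Then $V>b$ exactly when the $m+K$ trials contain fewer than $\varepsilon(m+K)$ penalties. As $\varepsilon\to0$, both bounds in Theorem 1 tend to
$$H(z)=\Pr\{\mathrm{Poisson}(\theta z)<z\}.$$
For $z<1$ this equals $e^{-\theta z}$. Taking $\theta$ near 1, and $z$ first near 0 and then near 1, proves (a).

Write $\varphi(j,y)=e^{-y}y^j/j!$. The function $H$ jumps up by $\varphi(j,\theta j)$ at the integer $j$, and has derivative $-\theta\varphi(j,\theta z)$ on $(j,j+1)$. The midpoint of the jump is continuous and decreasing in $\theta$. As $j\to\infty$ it tends to $1/2$ when $\theta=1$, and to 1 for fixed $\theta<1$. We can therefore choose $\theta=\theta_j<1$, with $\theta_j\to1$, so that the midpoint is $\gamma$.

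Uniformly for $i,z\in[j,j+k]$ we have $\varphi(i,\theta z)/\varphi(j,\theta j)\to1$. Hence, for integers $0\le i<k$ and for $0<x<1$,
$$H(j+i+x)-\gamma=\left(\tfrac12-x+o(1)\right)\varphi(j,\theta j).$$
Take $x=1/4$ and $x=3/4$, then $j$ large, then $\varepsilon$ small. ●●●

## V. COMPLETE REVERSAL OF ACCURACY

In this section $d_*=1$, so Lemma 3 applies. We call the best action and the rivals defined below **special**.

### V.1 The Discretized Scheme

Fix $0<\kappa\le1/100$ and consider the following environment.

| Class | Number of actions | Penalty probability |
|---|---|---|
| Best | 1 | 0 |
| Rivals | $\lceil\ln r\rceil$ | $r^{-4/3-5\kappa/12}$ |
| Decoys | $\lceil r^{9/10}\rceil$ | $r^{-\kappa}$ |
| Fillers | all the rest | $1/(5\ln r)$ |

Let $n=\lceil cr\ln^2r\rceil$, with $c>0$ fixed and $c\ne1$. Thus $N=r^{2+o(1)}$.

A rival becomes the verdict only if its reign outlasts the tallest pile. Fillers have short reigns and leave many small piles, from which a decoy quickly builds a tall one. At the finer resolution, so few fillers remain unpenalized that decoys mostly follow other decoys. The tall piles then disappear.

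Call an action a **survivor** if $f_i(B(n))=1$. Every survivor ahead of $\alpha_*$ has a reign. Call the reign of an inferior action **late** if it begins after the $n$th reward. Late reigns belong to consecutive survivors, each starting with an empty pile. Number all reigns chronologically, and put $w=\lceil r^{1/4}\rceil$.

**Lemma 7**

W.h.p.:

(a) The first special action is a surviving rival, and at least $r^{0.89}$ reigns precede its reign. The $w$ positions before each rival contain no special action and at least $g$ surviving decoys.

(b) All inferior reigns after the first $r^{0.6}$ are late.

(c) Of any $k\ge r^{1/2}$ consecutive late reigns, at least $k/3$ are full. If $c>1$, at least $k/3$ are full decoy reigns. If $c<1$, the number of decoy reigns is $\lesssim kr^{(c-1)/10}$.

**Proof :**

All reward probabilities tend to 1. By (2), w.h.p. $B(n)$ lies between two deterministic bounds of the form $(c/2+o(1))\ln^2r$. At either exposure, a filler is unpenalized with probability $r^{-c/10+o(1)}$, and a decoy or rival with probability $1-o(1)$.

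Chernoff bounds now show that every $w$ consecutive positions contain $r^{3/20+o(1)}$ surviving decoys. If $c<1$, they contain $r^{1/4-c/10+o(1)}$ surviving fillers. If $c>1$, fillers form a vanishing fraction of their survivors.

W.h.p. no special action lies in the first $r/\ln^2r$ positions, no two lie within $w$ positions of each other, and $\alpha_*$ is not the first of them. This proves (a).

By Lemma 3(b), at least a third of any $k\ge r^{1/2}$ consecutive inferior reigns are full. Each full reign lasts $\gtrsim r^{1/2}$ by Lemma 2, whereas the first $n$ rewards take time $\lesssim r$. This proves (b). The rest of (c) follows by cutting the positions into blocks of length $w$ and applying the counts above and Lemma 3(b). ●●●

Put $\ell_0=1$ if $c<1$ and $\ell_0=r^\kappa$ if $c>1$. Let $A=(r^2/\ell_0)^{1/3}$.

**Lemma 8**

For a late reign, let $\tau$ be its number of rewards, $h$ its leader's final pile, and $\ell$ the reciprocal of that leader's penalty probability. W.h.p.:

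(a) $h\tau\lesssim N\ell$. If the reign is full, $h\tau\gtrsim N\ell$.

(b) For reigns numbered at least $r^{0.7}$, $h\lesssim\sqrt{AN\ell}$. If such a reign is full, $\tau\gtrsim r^{2/3}$.

(c) Filler and decoy piles are always $\lesssim r^{3/2+\kappa/2}$. After reign $r^{0.85}$, every nonempty pile comes from a reign numbered at least $r^{0.7}$.

**Proof :**

(a) The number of other nonempty piles cannot increase during a reign. The leader's pile is therefore a concave function of the number of rewards, and is at least $h/2$ after $\lceil\tau/2\rceil$ of them. If $\tau\ge2g$, (1) gives
$$g\ell\ge Y\ge\frac{h}{2N}\cdot\frac{\lfloor\tau/2\rfloor}{2}.$$
If $\tau<2g$, then $h\tau\le r\tau^2\lesssim N\ell$ directly.

Conversely, the leader gains exposure only within the $\tau$ gaps following its rewards, and at rate at most $h/N$. So $Y\lesssim h\tau/N$, and a full reign has $Y\ge\ell/2$.

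(b) Suppose at least $4k$ piles are nonempty when the reign begins, where $r^{1/2}\le k\le r^{0.69}$. Consider the preceding $k$ reigns, all of which are late, and the group formed by their leaders. Only leaders gain tokens, so at least $3k$ piles outside the group were nonempty throughout those reigns.

At every reward in that period, the leader received at least $3k$ tokens from outside the group and fewer than $k$ from inside. No token left the group. Therefore
$$h_i\ge3k\tau_i\qquad\text{and}\qquad N\ge\tfrac34\sum_i h_i .$$
By Lemma 7(c), at least $k/3$ of these reigns are full and have $\ell_i\ge\ell_0$. For each of them, (a) gives $h_i\gtrsim\sqrt{kN\ell_0}$. Hence $N\gtrsim k\sqrt{kN\ell_0}$, that is, $k\lesssim A$.

Since $r^{1/2}\le A\le r^{2/3}$, it follows that the number of nonempty piles is $\lesssim A$. Thus $h\lesssim A\tau$, and both assertions follow from (a).

(c) A filler or decoy has exposure $\lesssim r^\kappa$ at the end of its reign, so Lemma 1 gives the first assertion. By (b), the reigns numbered from $r^{0.7}$ to $r^{0.85}$ contain $\gtrsim r^{0.85+2/3}$ rewards. As $0.85+2/3>3/2+\kappa/2$, these rewards empty all older piles. ●●●

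**Theorem 2**

In the environment above, the DPL$_{RI}$ with $n=\lceil cr\ln^2r\rceil$ satisfies
$$\lim_{r\to\infty}\mathrm{Acc}=\begin{cases}1&\text{if }0<c<1-10\kappa,\\[2pt]0&\text{if }c>1.\end{cases}$$

**Proof :**

*The finer resolution, $c>1$.* When the first rival begins its reign, Lemma 8 shows that every pile is
$$\lesssim\sqrt{ANr^\kappa}=r^{4/3+\kappa/3+o(1)}.$$
By (1), the rival collects all the tokens if it leads for a time $r^{4/3+\kappa/3+o(1)}$. Its reign lasts at least its exposure $Y$, which w.h.p. exceeds $r^{4/3+5\kappa/12}/g$. Since $5/12>1/3$, a verdict is reached before $\alpha_*$ has led.

*The coarser resolution, $c<1-10\kappa$.* By Lemma 8(c), no filler or decoy collects all the tokens. Since $\alpha_*$ eventually leads for ever, it suffices to exclude each rival that has a reign.

Put $D=r^{4/3+\kappa/2}$. After reign $r^{0.85}$, Lemma 8 shows that filler piles are $\lesssim r^{4/3}$ and decoy piles are $\lesssim D$.

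By Lemmas 7(a) and 3(b), some decoy in the $w$ positions before the rival has a full reign. Consider the moment at which that reign ends. Any decoy still holding tokens ended its reign $\lesssim D$ rewards ago. By Lemmas 7(c) and 8(b), this was $\lesssim Dr^{-2/3}$ reigns ago. The decoys together therefore hold
$$\lesssim D\cdot Dr^{-2/3}\cdot r^{(c-1)/10}=r^{2+\kappa+(c-1)/10}$$
tokens. The exponent is below 2, so this amount is $o(N)$.

There are now two possibilities.

- The rivals hold at least $N/3$ tokens. Then one of their piles is $\gtrsim D$.
- The fillers hold at least $N/2$ tokens. Then $\gtrsim r^{2/3}$ filler piles are nonempty, and they were nonempty throughout the decoy's reign. Its pile satisfies $h\gtrsim r^{2/3}\tau$. Lemma 8(a) gives $h^2\gtrsim r^{2/3}Nr^\kappa$, so $h\gtrsim D$.

In either case some pile is $\gtrsim D$. At most $w$ filler or decoy reigns remain before the rival's. Each of their leaders gains at least one token per reward, so $\tau\le h$, and Lemma 8(a) gives $\tau\lesssim r^{1+\kappa/2}$. Together these reigns contain $\lesssim Dr^{-1/12}$ rewards. The tall pile is thus still $\gtrsim D$ when the rival takes the lead.

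To collect all the tokens, the rival would need $h=N$ and $\tau\gtrsim r^{4/3+\kappa/2}$. This contradicts Lemma 8(a), since $5/12<1/2$. ●●●

Because $\kappa$ is arbitrary, the two resolutions can be chosen with ratio arbitrarily close to 1. Because every $c>1$ fails, no constant safety factor applied to an adequate resolution restores accuracy in these environments.

### V.2 The Continuous Scheme

Here the mechanism is different. Poor actions make rewards less frequent, so a rival must endure more trials on its way to 0.99. A smaller step eliminates most of the poor actions before they lead.

**Theorem 3**

Let $d_*=1$. Let there be $\lceil r^{0.001}\rceil$ rivals with penalty probability $1/(1880r)$, and let all other actions be fillers with reward probability $1/2$. The continuous Pursuit Algorithm satisfies
$$\lim_{r\to\infty}\mathrm{Acc}=\begin{cases}1&\text{if }1/\lambda=0.485\,r\ln r,\\[2pt]0&\text{if }1/\lambda=0.515\,r\ln r.\end{cases}$$

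**Proof :**

All assertions below hold w.h.p. By Lemmas 1 and 3, every filler always has probability $\lesssim r^{-1/2}$. By a union bound, each special action is immediately preceded by at least $r^{0.997}$ fillers.

Suppose that, when a rival begins its reign, the probability-weighted mean reward of the other actions is $x+o(1)$, where $x\in\{1/2,1\}$. This mean stays constant during the reign. After $u$ of its rewards the rival has probability $p=1-(1-\lambda)^u+O(1/r)$, and the next gap adds exposure
$$\frac{p\,\zeta}{p+(1-p)x+o(1)},$$
where $\zeta$ is a fresh unit exponential. Passing 0.99 takes $O(\nu)$ rewards. By Chebyshev's inequality and a union bound over the rivals, the exposure required is $(1+o(1))\nu I(x)$, where
$$I(x)=\int_0^{0.99}\frac{p\,dp}{(1-p)\,(p+(1-p)x)}.$$
Here $I(1/2)=-\ln0.0199>3.917$ and $I(1)=\ln100-0.99<3.616$.

*The larger step.* By (2), $B(\infty)\le(0.97+o(1))\ln r$. Among the $r^{0.997}$ fillers immediately before each rival, $\gtrsim r^{0.511}$ satisfy $f_i(0.972\ln r)=1$. By Lemma 2, their reigns take time $\gtrsim r^{1.011}$, which far exceeds $\nu$. The fillers therefore hold probability $1-o(1)$ whenever a rival takes the lead.

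Thus $x=1/2$, and each rival requires exposure above $1.89\,r\ln r$. By Lemma 3, the largest $Y_i$ among the rivals is at most $(1.88+o(1))r\ln r$. No rival passes 0.99, and the verdict is $\alpha_*$.

*The smaller step.* Now $\sum q_u=0.515\ln r$. Choose $U_1=O(\nu)$ with $\sum_{u<U_1}q_u=(0.495+o(1))\ln r$. Then $B(U_1)\le(0.99+o(1))\ln r$.

Ahead of the first special action there are $\gtrsim r^{0.501}$ fillers with $f_i(0.992\ln r)=1$. By Lemma 2 they cannot all be penalized within $U_1$ rewards. No special action leads in that period, so $\rho_u=1/2+o(1)$ for $u<U_1$. With $U_2=\lceil\nu\ln r\rceil$, (2) gives
$$B(U_2)\ge(2\cdot0.495+0.02-o(1))\ln r>1.008\ln r.$$
Consequently only $\lesssim r^{0.496}$ fillers lead after reward $U_2$. From reward $2U_2$ onwards, the fillers together hold probability at most
$$(1-\lambda)^{U_2}+r^{0.496-1/2+o(1)}=o(1).$$
A rival whose reign begins after that reward has $x=1$, and requires exposure below $1.87\,r\ln r$.

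At least $r^{0.001}/\ln r$ rivals precede $\alpha_*$, and none is penalized before it leads. A full rival reign lasts at least $940r$. By Lemma 3(b), only $r^{o(1)}$ rival reigns begin before reward $2U_2$, so $r^{0.001-o(1)}$ begin later. By Lemma 3, the largest $Y_i$ among the later ones is at least $(1.88-o(1))r\ln r$. That rival passes 0.99 before $\alpha_*$ leads. ●●●

## VI. A NUMERICAL ILLUSTRATION

Table 1 evaluates Theorem 1 for $m=10$, $a=0.9999$ and $b=0.99989$. The two bounds of the theorem agree to the digits shown. The entries are limits as $r\to\infty$, not simulation results.

**Table 1: Limiting Accuracy of the DPL$_{RI}$ at Progressively Finer Resolutions**

| $n/r$ | 20 | 16,000 | 20,000 | 34,000 | 40,000 |
|---|---|---|---|---|---|
| Accuracy | 0.998 | 0.449 | 0.735 | 0.493 | 0.676 |

At $n=20r$, the best action receives about twenty trials before its estimate freezes, and it almost always retains estimate 1. At $n=16{,}000r$ it receives about 8,000 trials. More often than not, one of these is penalized, and a single penalty leaves its estimate below $b$.

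## VII. CONCLUSIONS

The ε-optimality of the pursuit schemes cannot be improved to monotonicity of their accuracy. With many actions and a fixed random priority order for ties, a slightly finer parameter can turn an automaton that is almost always right into one that is almost always wrong. Even with only two reward probabilities, the resolutions that meet a 99% requirement can form arbitrarily many separate intervals. Validating one resolution therefore does not validate the larger ones, and bisection need not find the smallest adequate resolution.

In our counterexamples the two highest reward probabilities are close, so the failure concerns identification of the best action and implies no large loss of reward. We have not estimated how large $r$ must be. Nor do the results settle monotonicity for two actions, or for ties broken afresh at every iteration.
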